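\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CV}{\mathcal V}
\newcommand{\CR}{\mathcal R}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\eps}{\varepsilon}

\title{Learning Sparse Compositional Functions under Norm Constraints:\\
A Short Proof with Two Hidden Layers per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the weights of a neural network control its capacity even when it has
more parameters than samples. Huang, Fiorito, Rosasco and Poggio recently proved
approximation rates and excess risk bounds of this kind for sparse compositional
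H\"older functions, using ReLU networks with a bounded product of Frobenius norms.
We give a shorter proof of their theorems. Each constituent function is
approximated by one explicit network with two hidden layers. The first layer
provides hat functions exactly, and the second performs all multiplications at
once through the polarization identity. The norm of this network is found by
counting its rows, which removes the recursive multiplication networks and the
norm estimates that accompany them. We recover the original rates at the original
depth, width and norm budget. The same argument also allows a smaller depth and
gives an exponent that does not deteriorate with depth.
\end{abstract}

\section{Introduction}

Deep networks can learn a function of many variables efficiently when it is built
from components that have few variables each \cite{poggio,sh,kl}. The usual
guarantees count parameters, so they say little about networks with more
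parameters than samples. Huang, Fiorito, Rosasco and Poggio \cite{hfrp} obtained
guarantees at arbitrarily large width by constraining the product of the Frobenius
norms of the layers. Their main result \cite[Theorem~2]{hfrp} is an approximation
rate for compositions of H\"older functions along a directed acyclic graph (DAG).
Their Theorem~1 is the case of one node, and their Theorem~3 is the resulting
excess risk bound.

Most of their proof concerns a single node. Following \cite{jwy}, it approximates
the square, derives and clips a product of two numbers, and arranges these products
in a binary tree. Many such trees are then added to approximate a local Taylor
expansion. The norm has to be followed through each operation, and the final sum
is charged once in every layer of the trees. This raises a question: can one avoid
the trees, and the estimates that go with them?

We show that one can. The contributions are as follows.
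\begin{itemize}
\item We approximate a H\"older function of any order by a network with two hidden
layers, given by the single formula \eqref{eq:network}. One lemma, proved without
induction, replaces the three lemmas on squares, products and monomials. The norm
is read off the formula.
\item We deduce all three theorems of \cite{hfrp} with their stated parameters.
The approximation proof uses only Taylor's theorem, linear interpolation and a
polynomial identity. The risk bound uses the same standard Rademacher estimates as
\cite{hfrp}.
\item With no further work, depth $2L$ suffices for a DAG with $L$ levels. At
depth $D$ and sufficient width, the denominator $2L+(D+L)d_v$ of the exponent can
be replaced by $L(2d_v+3)$, where $d_v$ is the number of inputs of the node $v$.
\end{itemize}

Section~\ref{sec:related} describes the earlier work on which we rely.
Section~\ref{sec:approx} states the approximation results, Section~\ref{sec:stat}
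states the risk bound, and Section~\ref{sec:conclusion} concludes. Complete proofs
are in Appendices~\ref{app:basic}--\ref{app:stat}.

\section{Related work}\label{sec:related}

\paragraph{Norm-constrained approximation}
The closest works are \cite{hfrp} and that of Jiao, Wang and Yang \cite{jwy}, who
constrain the maximal row sums of the weight matrices. Both follow Yarotsky's
scheme \cite{yarotsky} of local Taylor polynomials and approximate products that
vanish when a factor vanishes. We keep this scheme. We also keep the observation
of \cite{jwy} that a wide layer approximates a fixed power at bounded norm. The
depth in these works is logarithmic in the number of factors, as it is in the
subsequent Sobolev-norm result for deep networks of Li and Yang \cite{ly}.

\paragraph{Shallow multiplication and localization}
The polarization identity is classical. Lin, Tegmark and Rolnick \cite{ltr} used
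its signed sum, including the cancellation under a change of sign, to multiply many
inputs in one layer of smooth neurons. Localization with two hidden layers goes
back to Chui, Li and Mhaskar \cite{clm}. De Ryck, Lanthaler and Mishra \cite{dlm}
implement local Taylor expansions with two hidden tanh layers. Our contribution is
a ReLU construction of this type in which localization is exact and the Frobenius
product does not depend on the accuracy of the multiplication.

\paragraph{Variation-norm methods}
Yang and Zhou \cite{yz} obtain a better power of the norm for shallow networks
under a variation-norm constraint. Their proof combines harmonic analysis on the
sphere with Siegel's theorem on uniform approximation by finitely many neurons
\cite{siegel}. Taking node approximants from \cite{yz} would bring both of these
into the proof, and we use neither. Maiale \cite{maiale} shows that, for row-sum
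norms in dimension at least two, a second hidden layer improves the shallow rate.

\paragraph{Compositional models and estimation}
The propagation of errors through H\"older compositions is standard
\cite{sh,hfrp}. Two small devices used below also appear in Schmidt-Hieber
\cite{sh}: sharing the univariate hats among all grid points, and rescaling an
approximant to control its range. The estimation argument follows \cite{hfrp} and
rests on the bound of Golowich, Rakhlin and Shamir \cite{grs}. We claim no novelty
for these parts.

\section{Approximation analysis with two hidden layers per node}\label{sec:approx}

We first fix the network class, then treat one H\"older function, and finally
treat compositions. The setting is that of \cite{hfrp}.

\subsection{Norm-constrained networks and blocks}

For an affine map $T(x)=Ax+b$, put
\[
\|T\|=\bigl(\|A\|_F^2+\|b\|_2^2\bigr)^{1/2},
\qquad
\langle T\rangle=\bigl(1+\|T\|^2\bigr)^{1/2}
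=\left\|\begin{pmatrix}A&b\\0&1\end{pmatrix}\right\|_F .
\]
Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. The class $\NN(W,D,K)$ consists of
the functions
\[
\phi=T_D\circ\sigma\circ T_{D-1}\circ\cdots\circ\sigma\circ T_0
\qquad\text{with}\qquad
\kappa:=\|T_D\|\prod_{\ell=0}^{D-1}\langle T_\ell\rangle\le K,
\]
where $T_0,\dots,T_{D-1}$ are affine, $T_D$ is linear, and each of the $D$ hidden
layers has at most $W$ neurons.

A \emph{block} is a real-valued network
$T_2\circ\sigma\circ T_1\circ\sigma\circ T_0$ with $T_2$ linear and
$\|T_0\|,\|T_1\|\le1$. Its \emph{cost} is $\|T_2\|$. We regard the zero function
as a block of width and cost zero.

\subsection{Approximation of H\"older functions}

Let $Q$ be $[-1,1]^d$ or $[0,1]^d$, and write $\alpha=r+\beta$ with
$r\in\mathbb N_0$ and $0<\beta\le1$. The unit ball $\mathcal C^\alpha(Q)$ is the
set of $r$ times continuously differentiable functions $h$ such that
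\[
\sum_{|s|\le r}\|\partial^sh\|_{L^\infty(Q)}
+\max_{|s|=r}\,\sup_{x\ne x'}
\frac{|\partial^sh(x)-\partial^sh(x')|}{\|x-x'\|_\infty^\beta}\le1 .
\]
The next theorem carries the whole construction. It is proved in
Appendix~\ref{app:holder}.

\begin{theorem}[One block]\label{thm:holder}
There is a constant $C_0=C_0(d,r)\ge2$ with the following property. For every
$h\in\mathcal C^\alpha(Q)$ and every integer $N\ge1$, there is a block $\phi$ of
width at most $C_0N^{d+\alpha/2}$ and cost at most $C_0N^{d+3/2}$ such that
\[
\|\phi\|_{L^\infty(Q)}\le1,
\qquad
\|h-\phi\|_{L^\infty(Q)}\le C_0N^{-\alpha}.
\]
\end{theorem}

On a grid of mesh $1/N$, the function $h$ is close to a sum of $O(N^d)$ products
of piecewise linear factors. By polarization, a product of $p$ factors is a signed
sum of $p$-th powers of linear forms. Interpolating the power at spacing $1/m$
turns each product into $O(m)$ neurons with output weights $O(1/m)$. Refining the
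interpolation therefore costs a factor $m^{1/2}$ in one Frobenius norm and saves
the same factor in the next.

\subsection{Approximation of sparse compositional functions}

\subsubsection{Compositional model}

Consider a DAG with levels $\CV^{(0)},\dots,\CV^{(L)}$. Level $0$ consists of the
coordinates of $x\in[-1,1]^d$, and level $L$ consists of one output node. A node
$v\in\CV^{(\ell)}$ with $\ell\ge1$ has a set of parents
$\pa(v)\subseteq\CV^{(\ell-1)}$ of size $d_v\ge1$, and carries a function $g_v$ of
$d_v$ variables. Let $F_v(x)=x_i$ at the $i$-th input node, and let
\[
F_v(x)=g_v\bigl((F_u(x))_{u\in\pa(v)}\bigr)
\]
at the other nodes. The sparse compositional function $f$ is the value at the
output node.

\begin{assumption}\label{ass:smooth}
At every non-input node, $g_v\in\mathcal C^{\alpha_v}([-1,1]^{d_v})$, where
$\alpha_v=r_v+\beta_v>0$.
\end{assumption}

Write $S=\max_{\ell\ge1}|\CV^{(\ell)}|$ and $\bar\alpha=\max_v\alpha_v$. Along a
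path $\pi=(v_1\to\cdots\to v_L)$ from level $1$ to the output, the effective
regularities are
\[
\alpha^*_{v_\ell}=\alpha_{v_\ell}\prod_{j=\ell+1}^L\min\{\alpha_{v_j},1\}.
\]
Replacing each $g_v$ by a network $\phi_v$ gives node values $\Phi_v$ and an
output $\phi$. As in \cite{hfrp}, the \emph{critical path} of this approximation
is found by tracing the error backward. Take a point $x$ where $|f-\phi|$ is
largest, start at the output, and repeatedly move to a parent $u$ that maximizes
$|F_u(x)-\Phi_u(x)|$.

\subsubsection{Rates in terms of the norm budget}

The following theorem is proved in Appendix~\ref{app:comp}. The free parameters
$q_v$ allow one statement to contain both the rate of \cite{hfrp} and the improved
rate.

\begin{theorem}\label{thm:comp}
Let $f$ satisfy Assumption~\ref{ass:smooth}. Fix an integer $D\ge2L$ and numbers
$q_v\ge L(2d_v+3)$. For every $K\ge1$ and every
\[
W\ge\max_vK^{(2d_v+\alpha_v)/q_v},
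\]
there is $\phi\in\NN(W,D,K)$ with $\|\phi\|_\infty\le1$ and
\begin{equation}\label{eq:rate}
\|f-\phi\|_\infty\le C\,L\,(S+1)^{3\bar\alpha/2}\,
\max_{v\in\pi}K^{-2\alpha_v^*/q_v}.
\end{equation}
Here the norms are taken on $[-1,1]^d$, $\pi$ is the critical path of $\phi$, and
$C$ depends only on $\max_vd_v$, $\bar\alpha$ and $D/L$. In particular,
\eqref{eq:rate} holds with the maximum taken over all paths.
\end{theorem}

\paragraph{Recovering the original statements}
Take
\begin{equation}\label{eq:original}
D=2L\max_v\lceil\log_2(d_v+r_v)\rceil+2L,
\qquad
q_v=2L+(D+L)d_v .
\end{equation}
This choice is admissible, since $D\ge2L$ and $q_v\ge L(3d_v+2)\ge L(2d_v+3)$.
Theorem~\ref{thm:comp} then has exactly the depth, width threshold and rate of
\cite[Theorem~2]{hfrp}. When $L=1$, the proof applies unchanged on $[0,1]^d$,
because Theorem~\ref{thm:holder} covers that cube. This gives
\cite[Theorem~1]{hfrp}.

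\paragraph{Comparison with the earlier proof}
In \cite{hfrp}, about $N^d$ deep networks are placed side by side at each node.
This costs $N^{d/2}$ in every layer, which is how the depth enters the exponent.
In a block, only two matrices involve all $N^d$ terms. We need no tree of
products, no recursion for its error or its norm, no clipping between products,
and no rule for the norm of a linear combination of networks. Networks are
combined only once, when the finished blocks are placed on the DAG.

\begin{remark}[Explicit rates]
Take the smallest admissible value $q_v=L(2d_v+3)$.

\textbf{(One H\"older function)} The rate is $K^{-2\alpha/(2d+3)}$ at every fixed
depth $D\ge2$.

\textbf{(Multi-index model)} Let $f(x)=g(Ax)$, where $A$ maps $[-1,1]^d$ into
$[-1,1]^k$ and $g\in\mathcal C^\alpha([-1,1]^k)$. Absorbing $A$ into the first
layer multiplies $\kappa$ by at most $\langle A\rangle$. The rate is therefore
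$K^{-2\alpha/(2k+3)}$, with a constant that also depends on $\|A\|_F$.

\textbf{(Binary tree)} Here $d_v=2$, $L=\log_2d$ and $S=d/2$. The rate is
$\max_{v\in\pi}K^{-2\alpha_v^*/(7\log_2d)}$, and at depth $2L$ the prefactor is
polynomial in $d$.
\end{remark}

\section{Statistical analysis of the norm-constrained estimator}\label{sec:stat}

Let $(x_i,y_i)_{i=1}^n$ be independent copies of a random pair $(x,y)$, and put
\[
\CR(g)=\mathbb E\,(g(x)-y)^2,
\qquad
\widehat\CR(g)=\frac1n\sum_{i=1}^n(g(x_i)-y_i)^2 .
\]
The risk $\CR$ is minimized by $f_*(x)=\mathbb E[y\mid x]$.

\begin{assumption}\label{ass:data}
Almost surely, $\|x\|_2\le1$ and $|y|\le1$.
\end{assumption}

Let $\chi(t)=\max\{-1,\min\{t,1\}\}$, and let $\NN_1(W,D,K)$ be the clipped class
$\{\chi\circ\phi:\phi\in\NN(W,D,K)\}$. Everything below also holds if
$\NN_1(W,D,K)$ denotes the members of $\NN(W,D,K)$ bounded by $1$ on the cube. Let
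$\hat f$ be an empirical risk minimizer over this class. Since the infimum need
not be attained, we allow any measurable choice whose empirical risk is within
$n^{-1/2}$ of it. The next theorem is proved in Appendix~\ref{app:stat}. The
constants in $\lesssim$ and $\asymp$ do not depend on $n$, $\delta$, $K$ or $W$.

\begin{theorem}\label{thm:risk}
Let $f_*$ satisfy Assumption~\ref{ass:smooth}, let Assumption~\ref{ass:data} hold,
and let $D,q_v,K,W,\pi$ be as in Theorem~\ref{thm:comp} for $f=f_*$. Put
$\gamma=\min_{v\in\pi}2\alpha_v^*/q_v$. For all $n\ge1$ and $0<\delta<1$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\CR(\hat f)-\CR(f_*)\lesssim K^{-2\gamma}+\frac{K+\sqrt{\log(4/\delta)}}{\sqrt n}.
\end{equation}
In particular, if
$K\asymp\max_{v\in\pi}n^{\frac12\frac{q_v}{q_v+4\alpha_v^*}}$, then
\begin{equation}\label{eq:risk}
\CR(\hat f)-\CR(f_*)\lesssim\sqrt{\log\frac4\delta}\;
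\max_{v\in\pi}n^{-\frac{2\alpha_v^*}{q_v+4\alpha_v^*}} .
\end{equation}
Both statements remain true when $\pi$ is a path with the smallest value of
$\gamma$. Such a path can be chosen in advance from the DAG and the exponents.
\end{theorem}

The parameters \eqref{eq:original} give \cite[Theorem~3]{hfrp}. The choice
$q_v=L(2d_v+3)$ gives the exponent $2\alpha_v^*/(L(2d_v+3)+4\alpha_v^*)$ at every
fixed depth $D\ge2L$.

\subsection{Discussion}

\paragraph{Constants}
Multiplying $p$ numbers in one layer uses $2^p$ directions, whereas a binary tree
uses $O(p)$ products. Here $p=d_v+r_v+1$ is fixed by the node, so this affects only
the constant $C_0$. We have not optimized $C_0$ or the power of $S$ in
\eqref{eq:rate}.

\paragraph{Sharpness}
We do not claim that the exponents are optimal. The results of \cite{yz,maiale}
show that more elaborate constructions give better powers of related norms, and
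\eqref{eq:risk} is slower than the rates obtained by counting parameters
\cite{sh,kl}.

\section{Conclusion}\label{sec:conclusion}

The norm-based rates of \cite{hfrp} follow from one explicit network with two
hidden layers per node. Polarization places all multiplications in a single layer
and preserves the supports of the local Taylor terms. The Frobenius product can
then be bounded by counting rows.

{\small
\begin{thebibliography}{99}

\bibitem{clm} C.~K. Chui, X.~Li and H.~N. Mhaskar.
Neural networks for localized approximation.
\emph{Math. Comp.}, 63:607--623, 1994.

\bibitem{dlm} T.~De Ryck, S.~Lanthaler and S.~Mishra.
On the approximation of functions by tanh neural networks.
\emph{Neural Networks}, 143:732--750, 2021.

\bibitem{grs} N.~Golowich, A.~Rakhlin and O.~Shamir.
Size-independent sample complexity of neural networks.
\emph{Information and Inference}, 9, 2020. Numbering as in arXiv:1712.06541.

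\bibitem{hfrp} S.~Huang, L.~Fiorito, L.~Rosasco and T.~Poggio.
Learning sparse compositional functions with norm-constrained neural networks.
arXiv:2605.25608, 2026.

\bibitem{jwy} Y.~Jiao, Y.~Wang and Y.~Yang.
Approximation bounds for norm constrained neural networks with applications to
regression and GANs.
\emph{Appl. Comput. Harmon. Anal.}, 65:249--278, 2023.

\bibitem{kl} M.~Kohler and S.~Langer.
On the rate of convergence of fully connected deep neural network regression
estimates.
\emph{Ann. Statist.}, 49:2231--2249, 2021.

\bibitem{ly} X.~Li and Y.~Yang.
Error bounds in Sobolev norms for approximations with norm constrained ReLU neural
networks.
arXiv:2609.19937, 2026.

\bibitem{ltr} H.~W. Lin, M.~Tegmark and D.~Rolnick.
Why does deep and cheap learning work so well?
\emph{J. Stat. Phys.}, 168:1223--1247, 2017.

\bibitem{maiale} F.~P. Maiale.
Depth separation for norm-constrained ReLU networks and a conjecture of Yang and
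Zhou.
arXiv:2612.20642, 2026.

\bibitem{mrt} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{poggio} T.~Poggio, H.~Mhaskar, L.~Rosasco, B.~Miranda and Q.~Liao.
Why and when can deep-but not shallow-networks avoid the curse of dimensionality:
a review.
\emph{Int. J. Autom. Comput.}, 14:503--519, 2017.

\bibitem{sh} J.~Schmidt-Hieber.
Nonparametric regression using deep neural networks with ReLU activation function.
\emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{siegel} J.~W. Siegel.
Optimal approximation of zonoids and uniform approximation by shallow neural
networks.
\emph{Constr. Approx.}, 2025.

\bibitem{yz} Y.~Yang and D.-X. Zhou.
Optimal rates of approximation by shallow ReLU$^k$ neural networks and
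applications to nonparametric regression.
\emph{Constr. Approx.}, 62:329--360, 2025.

\bibitem{yarotsky} D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}
}

\appendix

\section{A basic property of blocks}\label{app:basic}

\begin{lemma}[Blocks on a DAG]\label{lem:assembly}
Let $w\ge2$, $\lambda\ge1$ and $D\ge2L$. Suppose each non-input node carries a
block of width at most $w$ and cost at most $\lambda$. Then their composition along
the DAG belongs to
\[
\NN\bigl(Sw,\ D,\ 3^D(S+1)^{3L/2}\lambda^L\bigr).
\]
\end{lemma}

\begin{proof}
Place the blocks of one level side by side, with zero weights on all missing
connections. A level with no neurons receives one inactive neuron per layer.
Squared norms add, so the three affine maps of the level have
$\langle\cdot\rangle$ at most $\sqrt{S+1}$, $\sqrt{S+1}$ and $\lambda\sqrt{S+1}$.
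Compose the $L$ levels. Then append $D-2L$ copies of the identity
$t\mapsto\sigma(t)-\sigma(-t)$, whose two linear maps each have
$\langle\cdot\rangle=\sqrt3$. Finally, merge adjacent affine maps. Since the
Frobenius norm is submultiplicative,
$\langle T\circ T'\rangle\le\langle T\rangle\langle T'\rangle$. Thus $\kappa$ is at
most the product of the bounds just listed.
\end{proof}

\section{Proofs of the approximation results}

\subsection{Proof for H\"older functions}\label{app:holder}

\begin{lemma}[Multiplication in one layer]\label{lem:product}
For integers $p\ge2$ and $m\ge1$, there is a function
\[
\Pi(y)=\sum_{\eps\in\{\pm1\}^p}\ \sum_{k=0}^{2pm-1}
a_{\eps,k}\,\sigma\Bigl(\eps\cdot y-\frac km\Bigr),
\qquad |a_{\eps,k}|\le\frac{C_p}{m},
\]
such that $|\Pi(y)-y_1\cdots y_p|\le C_p/m^2$ on $[-2,2]^p$, and $\Pi(y)=0$
whenever some $y_i=0$. The constant $C_p$ depends only on $p$.
\end{lemma}

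\begin{proof}
The polarization identity states that
\[
\sum_{\eps\in\{\pm1\}^p}\eps_1\cdots\eps_p\,(\eps\cdot y)^p=2^p\,p!\;y_1\cdots y_p .
\]
Indeed, a monomial survives the sum only if each $y_i$ has odd exponent, and in
degree $p$ this leaves only $y_1\cdots y_p$. The terms for $\eps$ and $-\eps$ are
equal, so keeping those with $\eps\cdot y>0$ halves the sum. Hence
\[
y_1\cdots y_p=\sum_\eps\omega_\eps\,u(\eps\cdot y),
\qquad
u(t)=\sigma(t)^p,
\quad
\omega_\eps=\frac{\eps_1\cdots\eps_p}{2^{p-1}p!},
\]
and $\sum_\eps|\omega_\eps|=2/p!\le1$.

Let $u_m$ be the piecewise linear interpolant of $u$ on $\frac1m\mathbb Z$. It
vanishes for $t\le0$. Adding up its changes of slope gives, for $t\le2p$,
\[
u_m(t)=\sum_{k=0}^{2pm-1}a_k\,\sigma\Bigl(t-\frac km\Bigr),
\qquad
a_k=m\Bigl[u\Bigl(\frac{k+1}m\Bigr)-2u\Bigl(\frac km\Bigr)
+u\Bigl(\frac{k-1}m\Bigr)\Bigr].
\]
Since $p\ge2$, the derivative $u'$ is Lipschitz on $(-\infty,2p]$, say with
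constant $C_p$. Therefore $|a_k|\le C_p/m$, and $|u-u_m|\le C_p/m^2$ on that
interval. Define
\[
\Pi(y)=\sum_\eps\omega_\eps\,u_m(\eps\cdot y).
\]
This has the required form, with $a_{\eps,k}=\omega_\eps a_k$, and the required
accuracy. If $y_i=0$, changing the sign of $\eps_i$ preserves $\eps\cdot y$ and
negates $\omega_\eps$. The terms then cancel in pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Put $p=d+r+1$ and $m=\lceil N^{\alpha/2}\rceil$. The letter $C$ denotes constants
that depend only on $d$ and $r$.

\textbf{Step 1: A sum of local products.}
Let $\psi(t)=\sigma(1-|t|)$. For each grid point $\xi\in Q\cap\frac1N\mathbb Z^d$,
set $\psi_\xi(x)=\prod_{i=1}^d\psi(N(x_i-\xi_i))$. These functions are nonnegative
and sum to $1$ on $Q$. At any $x$, at most $2^d$ of them are nonzero, and those have
$\|x-\xi\|_\infty<1/N$. The Taylor polynomial of degree $r$ at $\xi$ differs from
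$h(x)$ by at most $d^r\|x-\xi\|_\infty^\alpha$. Averaging with the weights
$\psi_\xi(x)$ gives
\begin{equation}\label{eq:taylor}
\Bigl|h(x)-\sum_\xi\sum_{|s|\le r}c_{\xi,s}\,\psi_\xi(x)(x-\xi)^s\Bigr|
\le d^rN^{-\alpha},
\qquad
c_{\xi,s}=\frac{\partial^sh(\xi)}{s!}\in[-1,1].
\end{equation}
Each $\psi_\xi(x)(x-\xi)^s$ is a product of $d$ hats and $|s|$ differences
$x_i-\xi_i$. List these factors, followed by ones, in a vector
$y_{\xi,s}(x)\in[-2,2]^p$.

\textbf{Step 2: The network and its error.}
With $\Pi$ from Lemma~\ref{lem:product}, define on $Q$
\begin{equation}\label{eq:network}
\tilde\phi(x)=\sum_{\xi,s}c_{\xi,s}\,\Pi\bigl(y_{\xi,s}(x)\bigr)
=\sum_{\xi,s,\eps,k}c_{\xi,s}\,a_{\eps,k}\,
\sigma\Bigl(\eps\cdot y_{\xi,s}(x)-\frac km\Bigr).
\end{equation}
If $\psi_\xi(x)=0$, then a coordinate of $y_{\xi,s}(x)$ vanishes, so both the exact
product and $\Pi$ are zero. Thus at most $C$ pairs $(\xi,s)$ make an error at any
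given $x$, and each error is at most $C/m^2$. Together with \eqref{eq:taylor},
this gives $\|h-\tilde\phi\|_{L^\infty(Q)}\le CN^{-\alpha}$.

\textbf{Step 3: Counting rows.}
Take as first hidden layer
\[
z(x)=\bigl(\sigma(x_i-j/N)\bigr)_{1\le i\le d,\ |j|\le N+1}.
\]
On $Q$, every coordinate of $y_{\xi,s}$ is an affine function of $z$ of norm at most
$3N$. This is clear for the constant $1$, and otherwise follows from
\begin{align*}
\psi(N(x_i-\xi_i))&=N\bigl[\sigma(x_i-\xi_i+\tfrac1N)-2\sigma(x_i-\xi_i)
+\sigma(x_i-\xi_i-\tfrac1N)\bigr],\\
x_i-\xi_i&=\sigma(x_i+1)-(1+\xi_i).
\end{align*}
Hence \eqref{eq:network} is a network $T_2\circ\sigma\circ T_1\circ\sigma\circ T_0$
with one second-layer neuron for each of its $M\le CN^dm$ terms. Its width is at
most $CN^{d+\alpha/2}$, and its three maps are as follows, with biases included in
the rows.
\begin{center}
\begin{tabular}{lll}
\toprule
Map & Consists of & Norm at most\\
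\midrule
$T_0$ & $d(2N+3)$ rows of norm at most $\sqrt5$ & $CN^{1/2}$\\
$T_1$ & $M$ rows of norm at most $5pN$ & $CNM^{1/2}$\\
$T_2$ & $M$ entries of size at most $C/m$ & $CM^{1/2}/m$\\
\bottomrule
\end{tabular}
\end{center}
The product of the three bounds is $CN^{3/2}M/m\le CN^{d+3/2}$.

It remains to normalize. Let $\mu,\nu\ge1$ be the first two bounds in the table,
and write $T_1(z)=Az+b$. By positive homogeneity of $\sigma$, the maps
\[
T_0/\mu,\qquad z\mapsto(Az+b/\mu)/\nu,\qquad \mu\nu\,T_2
\]
represent $\tilde\phi$ as a block of cost at most $CN^{d+3/2}$. Finally, put
$\phi=\tilde\phi/\max\{1,\|\tilde\phi\|_{L^\infty(Q)}\}$. This does not increase the
cost. It at most doubles the error, because $|h|\le1$ implies
\[
\|\phi-\tilde\phi\|_{L^\infty(Q)}
=\max\bigl\{\|\tilde\phi\|_{L^\infty(Q)}-1,\,0\bigr\}
\le\|h-\tilde\phi\|_{L^\infty(Q)}.\qedhere
\]
\end{proof}

\subsection{Proof for sparse compositional functions}\label{app:comp}

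\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\textbf{(Choice of the blocks).}
Let $C_0$ be the largest of the constants of Theorem~\ref{thm:holder} over the
nodes, and set
\[
\tau=\frac1{C_0\,3^{D/L}(S+1)^{3/2}},
\qquad
N_v=\bigl\lfloor\tau K^{2/q_v}\bigr\rfloor .
\]
If $N_v\ge1$, let $\phi_v$ be the block given by Theorem~\ref{thm:holder} for $g_v$
and $N_v$. If $N_v=0$, let $\phi_v=0$. Since $\tau\le1$, the hypotheses on $W$ and
$q_v$ bound the width and the cost of $\phi_v$ by
\[
C_0N_v^{d_v+\alpha_v/2}\le C_0\tau W=:w,
\qquad
C_0N_v^{d_v+3/2}\le C_0\tau K^{1/L}=:\lambda .
\]
Let $\phi$ be the composition of the $\phi_v$ along the DAG. If all $N_v$ vanish,
then $\phi=0\in\NN(W,D,K)$. Otherwise the last display shows that
$w,\lambda\ge C_0\ge2$. Lemma~\ref{lem:assembly} then gives $\phi\in\NN(W,D,K)$,
because $Sw\le W$ and $3^D(S+1)^{3L/2}\lambda^L=K$.

Since $|g_v|\le1$ and $\max\{N_v,1\}\ge\frac12\tau K^{2/q_v}$, every node satisfies
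\begin{equation}\label{eq:node}
\eta_v:=\|g_v-\phi_v\|_\infty\le C_0\max\{N_v,1\}^{-\alpha_v}
\le C_1K^{-2\alpha_v/q_v},
\qquad C_1=C_0(2/\tau)^{\bar\alpha}\ge1 .
\end{equation}

\textbf{(Error propagation).}
All $g_v$ and $\phi_v$ map their cubes into $[-1,1]$. Hence all node values $F_v$
and $\Phi_v$ lie in $[-1,1]$, and in particular $\|\phi\|_\infty\le1$. Put
$\theta_v=\min\{\alpha_v,1\}$. Then
\[
|g_v(z)-g_v(z')|\le\|z-z'\|_\infty^{\theta_v}.
\]
For $\alpha_v\le1$ this is the H\"older condition, and for $\alpha_v>1$ it follows
from $\sum_i\|\partial_ig_v\|_\infty\le1$.

Let $x$ be the point that defines the critical path $\pi=(v_1\to\cdots\to v_L)$.
Write $e_\ell=|F_{v_\ell}(x)-\Phi_{v_\ell}(x)|$, and put $e_0=0$, since the inputs
are exact. The largest error among the parents of $v_\ell$ is $e_{\ell-1}$, so the
triangle inequality gives
\[
e_\ell\le\eta_{v_\ell}+e_{\ell-1}^{\theta_{v_\ell}}.
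\]
Iterate this, using $(a+b)^\theta\le a^\theta+b^\theta$ for $0<\theta\le1$, and
apply \eqref{eq:node}:
\[
\|f-\phi\|_\infty=e_L
\le\sum_{\ell=1}^L\eta_{v_\ell}^{\,\theta_{v_{\ell+1}}\cdots\,\theta_{v_L}}
\le LC_1\max_{v\in\pi}K^{-2\alpha_v^*/q_v}.
\]
Since $C_1=C_0(2C_03^{D/L})^{\bar\alpha}(S+1)^{3\bar\alpha/2}$, this is
\eqref{eq:rate}.
\end{proof}

\section{Proof of the excess risk bound}\label{app:stat}

For a class $\mathcal G$ and a sample $z_1,\dots,z_n$, let
$\widehat{\mathfrak R}_n(\mathcal G)
=\mathbb E_\eps\sup_{g\in\mathcal G}\frac1n\sum_i\eps_ig(z_i)$, where the $\eps_i$
are independent uniform signs. We use three standard facts.
\begin{enumerate}
\item[(a)] \cite[Theorem~1]{grs} Consider real-valued ReLU networks without biases
whose $J$ weight matrices have Frobenius norms at most $M_1,\dots,M_J$. On inputs of
Euclidean norm at most $B$, this class satisfies
$\widehat{\mathfrak R}_n\le B(\sqrt{2J\log2}+1)M_1\cdots M_J/\sqrt n$.
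\item[(b)] \cite[Lemma~26.9]{ssbd} Applying a $\Lambda$-Lipschitz function, which
may depend on $i$, to each value $g(z_i)$ multiplies $\widehat{\mathfrak R}_n$ by at
most $\Lambda$.
\item[(c)] \cite[Theorem~3.3]{mrt} If the functions in $\mathcal G$ take values in
$[0,1]$ and the sample is i.i.d., then with probability at least $1-\delta$ every
$g\in\mathcal G$ satisfies
$\mathbb Eg\le\frac1n\sum_ig(z_i)+2\,\mathbb E\widehat{\mathfrak R}_n(\mathcal G)
+\sqrt{\log(1/\delta)/(2n)}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
A member of $\NN(W,D,K)$ is a network without biases in the variable $(x,1)$. Its
matrices have Frobenius norms
$\langle T_0\rangle,\dots,\langle T_{D-1}\rangle,\|T_D\|$. By homogeneity, the first
$D$ can be scaled to norm $1$, and the last then has norm at most $K$. Fact (a)
gives
\[
\widehat{\mathfrak R}_n(\NN(W,D,K))\le
\rho_n:=\sqrt2\,\bigl(\sqrt{2(D+1)\log2}+1\bigr)\frac K{\sqrt n}.
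\]
The losses $t\mapsto(\chi(t)-y_i)^2$ are $4$-Lipschitz and take values in $[0,4]$.
Put $\Delta=4\sqrt{\log(2/\delta)/(2n)}$. By (b) and (c), with probability at least
$1-\delta/2$,
\[
\CR(g)\le\widehat\CR(g)+8\rho_n+\Delta
\qquad\text{for all }g\in\NN_1(W,D,K).
\]
Let $\phi$ be the network given by Theorem~\ref{thm:comp} for $f_*$. It does not
depend on the sample, and it lies in $\NN_1(W,D,K)$ because $|\phi|\le1$. By
Hoeffding's inequality, $\widehat\CR(\phi)\le\CR(\phi)+\Delta$ with probability at
least $1-\delta/2$. We also have
$\widehat\CR(\hat f)\le\widehat\CR(\phi)+n^{-1/2}$ and
$\CR(\phi)-\CR(f_*)=\mathbb E(\phi(x)-f_*(x))^2$. On the intersection of the two
events,
\[
\CR(\hat f)-\CR(f_*)\le\|\phi-f_*\|_\infty^2+8\rho_n+2\Delta+n^{-1/2}.
\]
By \eqref{eq:rate}, $\|\phi-f_*\|_\infty\lesssim K^{-\gamma}$, which proves
\eqref{eq:oracle}. Since $K\ge1$, this bound remains true for any smaller value of
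$\gamma$, and so for a path that minimizes $\gamma$.

For either choice of path, the stated norm budget is $K\asymp n^{1/(2+4\gamma)}$.
Then
\[
K^{-2\gamma}\asymp\frac K{\sqrt n}\asymp n^{-\gamma/(1+2\gamma)}
=\max_{v\in\pi}n^{-\frac{2\alpha_v^*}{q_v+4\alpha_v^*}},
\]
and \eqref{eq:risk} follows because $K\ge1$ and $\log(4/\delta)\ge1$.
\end{proof}

\end{document}
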